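\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\train}{\mathsf{Train}}
\newcommand{\pred}{\mathsf{Pred}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\bayes}{\widehat{\theta}_{\mathsf B}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{center}
{\Large The Exact Cost of Not Fitting: Memorization in High Dimensional\\[2pt]
Linear Regression with Arbitrary Priors and Covariances}\\[.4cm]
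{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We determine the smallest prediction error attainable at each level of training error in the linear model $y=X\theta+w$, with random design and $d/n\to\gamma\in(1,\infty)$. Cheng, Duchi and Kuditipudi found this curve for isotropic features, assuming either linear estimators or a Gaussian prior with Gaussian noise. Our formula holds over all estimators, for every feature covariance, every prior of bounded signal strength, and smooth noise of finite variance. The prior and the covariance enter only through one scalar random variable, the posterior variance $V$. For Gaussian noise, the memorization threshold is $\E[\sigma^4/(\sigma^2+V)\mid X]$. The formula removes the condition number from the known anisotropic results and gives the sharp form, for random designs, of a recent inequality of Cheng and Barber. It also shows that the $\sigma^4$ scaling of the threshold depends on the tails of the noise: with tail index $a\in(2,4)$ it becomes $\sigma^{a+o(1)}$.
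\end{abstract}

\section{Introduction}

Overparameterized models can fit noisy labels almost perfectly and still predict well~\cite{BLLT,HMRT}. Whether they \emph{must} fit those labels is a separate question, and it matters whenever one wants to limit what a model retains about its training data. Cheng, Duchi and Kuditipudi~\cite{CDK} made the question quantitative in Bayesian linear regression through the problem
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{\est}\ \ \pred_X(\est)\qquad\text{subject to}\qquad \train_X(\est)\ge\epsilon^2 .
\end{equation}
Their main theorem gives the limiting value of~\eqref{eq:problem} for isotropic features. It shows that when the noise variance $\sigma^2$ is small, optimal prediction requires training error of order $\sigma^4$.

That calculation rests on two special structures. First, the best estimator is linear in $y$, either by assumption or because the prior and the noise are Gaussian. Second, isotropy makes all the relevant matrices commute. Without isotropy, \cite{CDK} obtain a lower bound that deteriorates with the condition number of the covariance, and they leave ill-conditioned covariances open. For general priors, Cheng and Barber~\cite{CB} bound the threshold from both sides and the cost from below, but do not determine either.

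We solve~\eqref{eq:problem} asymptotically without either structure (Theorem~\ref{thm:main}). The prior may be sparse, discrete or a mixture, and its coordinates may be dependent. The covariance is any positive definite matrix, and neither the design nor the noise has to be Gaussian. The same formula solves the problem with the constraint reversed, and so gives the excess error of the best interpolating estimator. From it we deduce the exact cost for anisotropic features (Theorem~\ref{thm:cov}), an optimal inequality between training and prediction error that is valid for all priors (Theorem~\ref{thm:ineq}), and the low noise behavior of the threshold (Theorem~\ref{thm:tails}).

The difficulty is that the posterior mean has no closed form, while the value of~\eqref{eq:problem} depends on how its residual is distributed over the singular directions of the whitened design. We show that this distribution always lies, asymptotically, in an explicit one-parameter family.

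\subsection{Related work}

The study of when memorization is necessary begins with Feldman~\cite{Feldman} and Brown et al.~\cite{Brown}. We use the formulation of~\cite{CDK}, and our reduction by duality adapts theirs. The closest later work is~\cite{CB}. For Gaussian noise and priors with a smooth positive density, it places the training error of the posterior mean between $\sigma^4/(\sigma^2+\mathsf V_\pi)$ and $\sigma^4/(\sigma^2+\mathsf J_\pi^{-1})$, where $\mathsf V_\pi$ and $\mathsf J_\pi$ are the normalized prior variance and Fisher information of $X\theta$. It then bounds the cost through the operator norm of the whitened design. Those bounds hold for each fixed design of full row rank; we use the randomness of the design to get equalities.

The reversed constraint has been studied in two special cases. Ghosh and Belkin~\cite{GB} allow the estimator to know $\theta$, which in our setting is a point mass prior. Oravkin and Rebeschini~\cite{OR} find the best interpolator among those linear in $y$.

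Our proof uses the cavity method~\cite{Talagrand} and ideas from the Bayesian analysis of compressed sensing. For i.i.d.\ discrete priors with Gaussian design and noise, Barbier et al.~\cite{BMDK} relate the errors in estimating $X\theta$ and $\theta$; their relation corresponds to our threshold formula in that case. Reeves and Pfister~\cite{RP} introduce \emph{weak decoupling} of the posterior and use it to show that a new measurement is conditionally almost Gaussian, in the spirit of~\cite{DF}. We follow that route. Such decoupling is usually proved after averaging over the sample size~\cite{RP} or over an added perturbation~\cite{Barbier}. We need it for the given model and an arbitrary prior, and prove it in Lemma~\ref{lem:decouple}.

\section{Problem formulation}

We observe $X\in\R^{n\times d}$ and $y=X\theta+w$, where $X$, $\theta$ and $w$ are independent.

\begin{assumption}[Proportional asymptotics]\label{a:design}
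We have $d/n\to\gamma\in(1,\infty)$ and $X=Z\Sigma^{1/2}$, where $\Sigma=\Sigma(n)$ is deterministic and positive definite. The entries of $Z$ are i.i.d.\ from a fixed law with mean zero, variance one and finite fourth moment.
\end{assumption}

\begin{assumption}[Bounded signal strength]\label{a:prior}
The priors satisfy $\E[\theta^\top\Sigma\theta]\le B$ for a constant $B$.
\end{assumption}

\begin{assumption}[Smooth noise]\label{a:noise}
The $w_i$ are i.i.d.\ with mean zero, variance $\sigma^2<\infty$ and a fixed density $\psi=e^{\ell}$, where $\ell\in C^2(\R)$ and $\ell''$ is bounded.
\end{assumption}

\noindent
Assumption~\ref{a:design} is the design assumption of~\cite{CDK}. Assumption~\ref{a:noise} includes Gaussian noise, logistic noise, and Student noise with more than two degrees of freedom.

An estimator is any measurable function $\est(X,y)$ that is square integrable given $X$. Its errors are
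\[
\pred_X(\est)=\E\big[\|\Sigma^{1/2}(\est-\theta)\|^2\mid X\big],\qquad
\train_X(\est)=\tfrac1n\E\big[\|X\est-y\|^2\mid X\big].
\]
The posterior mean $\bayes=\E[\theta\mid X,y]$ minimizes $\pred_X$. Write $\exc_X(\est)=\pred_X(\est)-\pred_X(\bayes)$ for the excess error. The \emph{cost of not fitting} and the \emph{cost of overfitting} are
\[
\cost_X(\epsilon)=\inf\{\exc_X(\est):\train_X(\est)\ge\epsilon^2\},\qquad
\cost^-_X(\epsilon)=\inf\{\exc_X(\est):\train_X(\est)\le\epsilon^2\}.
\]
We express both through the posterior variance
\[
V=\E\big[\|\Sigma^{1/2}(\theta-\bayes)\|^2\mid X,y\big],
\]
whose mean given $X$ is the optimal prediction error.

The noise enters through one function. Throughout, $g$ is an independent standard Gaussian variable. For $v\ge0$, let $\psi_v$ be the density of $w_1+\sqrt v g$, and put
\[
\beta(v)=v\int\frac{\psi_v'(t)^2}{\psi_v(t)}\,dt\ \in[0,1).
\]
For Gaussian noise, $\beta(v)=v/(\sigma^2+v)$.

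\section{Main results}

\subsection{The cost for an arbitrary prior}

We first explain where the formula comes from. Let $K=ZZ^\top/d$ have eigenvalues $s_1\ge\dots\ge s_n$ and orthonormal eigenvectors $u_i$. The empirical law of the $s_i$ converges to the Marchenko--Pastur law $H$, which is supported on $[\lambda_-,\lambda_+]$ with $\lambda_\pm=(1\pm1/\sqrt\gamma)^2$. Let $r=y-X\bayes$ be the residual of the posterior mean. By duality, both costs are determined by the measure
\[
\nu_X=\frac1n\sum_{i=1}^n\E\big[(u_i^\top r)^2\mid X\big]\,\delta_{s_i}.
\]
Lemma~\ref{lem:spectrum} shows that $\nu_X$ is close to the measure $\E[h_V(s)\mid X]\,dH(s)$, where, with $\beta=\beta(v)$,
\begin{equation}\label{eq:h}
h_v(s)=\sigma^2-\frac{v(1-\beta)s}{\beta s+(1-\beta)(1-\beta/\gamma)} .
\end{equation}
After a change of the dual variable, the integrals against $H$ have closed forms. They involve
\[
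\Psi_b(v)=\sigma^2-v\big(1-\beta(v)\big)\frac{\gamma+b}{\gamma+b\beta(v)},\qquad -1\le b\le\sqrt\gamma,
\]
which for Gaussian noise simplifies to
\begin{equation}\label{eq:psi-gauss}
\Psi_b(v)=\frac{\sigma^4}{\sigma^2+(1+b/\gamma)v}.
\end{equation}
Define the memorization threshold $\epsilon_X$ and the dual objective $\Phi_X$ by
\[
\epsilon_X^2=\E[\Psi_0(V)\mid X],\qquad
\Phi_X(b,\epsilon)=\frac{b}{\gamma+b}\left(\frac{\epsilon^2}{1+b}-\E[\Psi_b(V)\mid X]\right).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:design}--\ref{a:noise}, the following hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{threshold value}) $\E\,|\train_X(\bayes)-\epsilon_X^2|\to0$.
\item (\textbf{no cost below threshold}) For each $\eta>0$, with probability tending to one, $\cost_X(\epsilon)=0$ for all $0\le\epsilon\le\epsilon_X-\eta$.
\item (\textbf{cost of not fitting}) In probability,
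\[
\sup_{\epsilon\ge0}\ \frac{1}{1+\epsilon^2}\Big|\cost_X(\epsilon)-\max_{0\le b\le\sqrt\gamma}\Phi_X(b,\epsilon)\Big|\to0 .
\]
The maximum is positive if and only if $\epsilon>\epsilon_X$.
\item (\textbf{cost of overfitting}) In probability,
\[
\sup_{\epsilon\ge0}\ \Big|\cost^-_X(\epsilon)-\sup_{-1<b\le0}\Phi_X(b,\epsilon)\Big|\to0 .
\]
The best interpolating estimator has excess error $\E[\Psi_{-1}(V)\mid X]/(\gamma-1)+o_{\Pp}(1)$.
\end{enumerate}
\end{theorem}

The theorem holds along every sequence of priors and covariances satisfying Assumption~\ref{a:prior}, so the convergence is uniform over them. It does not require $V$ to converge or to concentrate. It therefore applies to mixtures of priors with different scales, and at phase transitions.

For Gaussian noise, $\epsilon_X^2/\sigma^2=\E[\sigma^2/(\sigma^2+V)\mid X]$. Thus the threshold is far below the noise level exactly when $V$ is typically much larger than $\sigma^2$. This describes every noise level, including the intermediate range $\mathsf J_\pi^{-1}\le\sigma^2\le\mathsf V_\pi$ for which~\cite{CB} ask for a characterization.

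\subsection{Features with general covariance}

When the noise is Gaussian and $V$ has a deterministic limit, the whole curve agrees with an isotropic Gaussian curve at a different signal strength. The proof is in Appendix~\ref{app:cov}.

\begin{theorem}\label{thm:cov}
Suppose that Assumptions~\ref{a:design} and~\ref{a:prior} hold and that $w\sim\normal(0,\sigma^2I)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{effective signal strength}) Suppose $V\to v$ in probability for a constant $v$, and set
\[
\epsilon_*^2=\frac{\sigma^4}{\sigma^2+v},\qquad \tau=\frac{\gamma v(\sigma^2+v)}{\gamma\sigma^2+(\gamma-1)v}.
\]
If $\epsilon<\epsilon_*$, then $\cost_X(\epsilon)\to0$ in probability. If $\epsilon\ge\epsilon_*$, then in probability
\[
\cost_X(\epsilon)\to\frac{\rho^2}{\gamma}\int\frac{\sigma^4s\,dH(s)}{(1-\rho s)^2(\tau s+\sigma^2)},
\quad\text{where}\quad
\int\frac{\sigma^4\,dH(s)}{(1-\rho s)^2(\tau s+\sigma^2)}=\epsilon^2
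\]
determines $\rho\in[0,1/\lambda_+)$ uniquely.
\item (\textbf{no condition number}) Suppose $\theta\sim\normal(0,I/d)$, $\Sigma\preceq I$, and the spectral distribution of $\Sigma$ converges weakly to $T$. Then (i) applies, with $v\ge0$ the unique solution of
\begin{equation}\label{eq:v}
v=\int\frac{t}{1+t/(\gamma(\sigma^2+v))}\,dT(t).
\end{equation}
The same limits hold for the cost within the class of linear estimators, for any centered prior and noise with covariances $I/d$ and $\sigma^2I$.
\end{enumerate}
\end{theorem}

For $\Sigma=I$, equation~\eqref{eq:v} gives $\tau=1$, and we recover the limit in~\cite[Theorem~1]{CDK}. For general $\Sigma$, part (ii) replaces the lower bound of~\cite[Theorem~3]{CDK} by the exact limit and drops the lower bound on the eigenvalues.

Part (i) also makes the cost explicit for sparse and discrete product priors. Take standard Gaussian features, and let the $\sqrt d\,\theta_j$ be i.i.d.\ copies of a bounded variable $\zeta$. Barbier et al.~\cite[Section~2.2]{BKMMZ} show that a posterior sample $\theta'$ satisfies $|\theta^\top\theta'|\to q^*$ in probability whenever their replica formula has a unique maximizer $q^*$, as it does for almost every $\gamma$. By Lemma~\ref{lem:decouple}, $\theta^\top\theta'-\|\bayes\|^2\to0$ in probability. Hence (i) applies with $v=\E\zeta^2-q^*$.

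\subsection{An optimal inequality for all priors}

Suppose that we know only the threshold. For an estimator with training error $\epsilon^2$ and excess error $\exc$, the inequality of~\cite[Proposition~1]{CB} reads asymptotically
\begin{equation}\label{eq:CB}
|\epsilon-\epsilon_X|\le(1+\sqrt\gamma)\sqrt{\exc}.
\end{equation}
The next theorem, proved in Appendix~\ref{app:ineq}, gives the best bound of this kind.

\begin{theorem}\label{thm:ineq}
Fix $\eta>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{inequality}) Under Assumptions~\ref{a:design}--\ref{a:noise}, with probability tending to one, every estimator satisfies
\[
\Big|\epsilon-\sqrt{\epsilon_X^2+\exc}\Big|\le\sqrt{\gamma\exc}+\eta(1+\epsilon),
\qquad\text{where }\epsilon^2=\train_X(\est),\ \ \exc=\exc_X(\est).
\]
\item (\textbf{optimality}) Let the noise be Gaussian and let $0<\epsilon_0<\sigma$. Let $\exc_0(\epsilon)$ be the least $\exc\ge0$ with $|\epsilon-(\epsilon_0^2+\exc)^{1/2}|\le\sqrt{\gamma\exc}$. There are priors satisfying Assumption~\ref{a:prior} for which, with probability tending to one, $|\epsilon_X-\epsilon_0|\le\eta$ and every training error $\epsilon^2$ is attained with excess error at most $\exc_0(\epsilon)+\eta(1+\epsilon^2)$.
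\end{enumerate}
\end{theorem}

Part (i) implies~\eqref{eq:CB}, because $0\le(\epsilon_X^2+\exc)^{1/2}-\epsilon_X\le\sqrt\exc$. Near the threshold, it improves the leading term of the lower bound on $\exc$ from $(\epsilon-\epsilon_X)^2/(1+\sqrt\gamma)^2$ to $(\epsilon-\epsilon_X)^2/\gamma$. For a point mass prior we have $\epsilon_X=\sigma$, and the inequality takes the form of the optimistic rates of Zhou et al.~\cite{ZKSS}.

\subsection{The threshold at low noise}

Finally, we ask when the threshold has order $\sigma^4$. The proof is in Appendix~\ref{app:tails}.

\begin{theorem}\label{thm:tails}
Let $w_1=\sigma\xi$, where $\xi$ has a fixed law of variance one that satisfies Assumption~\ref{a:noise}. As $\sigma\to0$, the following hold uniformly for $v$ in compact subsets of $(0,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item (\textbf{light tails}) If $\E\xi^4<\infty$, then $\Psi_0(v)=(1+o(1))\,\sigma^4/v$.
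\item (\textbf{heavy tails}) If $\Pp(|\xi|>x)=x^{-a+o(1)}$ as $x\to\infty$, with $2<a<4$, then $\Psi_0(v)=\sigma^{a+o(1)}$.
\end{enumerate}
\end{theorem}

For example, take $\Sigma=I$ and $\theta\sim\normal(0,I/d)$. Given $X$, the component of $\theta$ in the null space of $X$ is independent of $y$, so $V\ge1-n/d$. Also $V\le\E[\|\theta\|^2\mid X,y]\to1$ in probability. Taking $n\to\infty$ and then $\sigma\to0$, the threshold $\epsilon_X^2$ therefore has order $\sigma^4$ in case (i) and equals $\sigma^{a+o(1)}$ in case (ii). Among linear estimators it has order $\sigma^4$ for every noise law~\cite{CDK}. With heavy tails, the optimal estimator recognizes outlying labels and leaves them unfitted.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Replacing $(X,\theta,\est)$ by $(Z,\Sigma^{1/2}\theta,\Sigma^{1/2}\est)$ preserves both errors and $V$. Since the prior is arbitrary, we assume $\Sigma=I$ in all proofs except Part II of Appendix~\ref{app:cov}.

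\subsection{Reduction by strong duality}

Write $f_\rho(s)=\rho/(1-\rho s)$ and $\mathcal L(\rho,\epsilon)=\rho\epsilon^2-\int f_\rho\,d\nu_X$.

\begin{lemma}\label{lem:dual}
If $K\succ0$, then for all $\epsilon\ge0$,
\[
\cost_X(\epsilon)=\frac nd\sup_{0\le\rho<1/s_1}\mathcal L(\rho,\epsilon),\qquad
\cost^-_X(\epsilon)=\frac nd\sup_{\rho\le0}\mathcal L(\rho,\epsilon).
\]
Moreover, for some $\rho\in[-\infty,1/s_1)$ the estimator
\[
\est(\rho)=\bayes-\frac\rho dZ^\top(I-\rho K)^{-1}r
\]
has training error $\epsilon^2$ and excess error $\max\{\cost_X(\epsilon),\cost_X^-(\epsilon)\}$. Here $\est(-\infty)$ is defined as a limit.
\end{lemma}

\begin{proof}
An estimator $\est=\bayes+x$ has excess error $\E[\|x\|^2\mid X]$ and residual $r-Zx$. For $\rho<1/s_1$, the function $x\mapsto\|x\|^2-\frac\rho d\|r-Zx\|^2$ is strictly convex. Its minimizer is $\est(\rho)-\bayes$, with residual $(I-\rho K)^{-1}r$, and its minimum is $-\frac\rho dr^\top(I-\rho K)^{-1}r$. Taking expectations gives
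\begin{equation}\label{eq:weak}
\exc_X(\est)\ge\frac nd\Big(\rho\,\train_X(\est)-\int f_\rho\,d\nu_X\Big),
\end{equation}
with equality for $\est(\rho)$. So each cost is at least the stated supremum.

Since $r=\E[w\mid X,y]$, we have $\E[(u_1^\top r)(u_1^\top y)\mid X]=\sigma^2$. Hence $\nu_X$ has positive mass at $s_1$. It follows that $\train_X(\est(\rho))=\int(1-\rho s)^{-2}d\nu_X$ increases continuously from $0$ to $\infty$ on $[-\infty,1/s_1)$. Choose $\rho$ at which it equals $\epsilon^2$. If $\rho\ge0$, then $\est(\rho)$ attains the lower bound for $\cost_X$, and $\est(0)$ attains the lower bound, zero, for $\cost_X^-$. If $\rho\le0$, the roles are exchanged. The case $\rho=-\infty$ follows by taking the limit in the equality case of~\eqref{eq:weak}.
\end{proof}

\subsection{The spectrum of the residual}

The next lemma is the main step. Its proof occupies Appendix~\ref{app:spectrum}.

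\begin{lemma}\label{lem:spectrum}
Under Assumptions~\ref{a:design}--\ref{a:noise}, for every bounded continuous $f:[0,\infty)\to\R$,
\[
\E\,\Big|\frac1nr^\top f(K)r-\int f(s)h_V(s)\,dH(s)\Big|\to0 .
\]
\end{lemma}

We also need two integrals, which we compute in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:integrals}
We have $0\le h_v\le\sigma^2$. The map $\rho(b)=b/((1+b)(1+b/\gamma))$ is an increasing bijection from $(-1,\sqrt\gamma)$ to $(-\infty,1/\lambda_+)$, and for $b$ in this interval
\[
\int\frac{dH(s)}{1-\rho(b)s}=1+b,\qquad \int\frac{h_v(s)\,dH(s)}{1-\rho(b)s}=(1+b)\Psi_b(v).
\]
In particular, $0\le\Psi_b\le\sigma^2$.
\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:main}}

Let $d\bar\nu_X(s)=\E[h_V(s)\mid X]\,dH(s)$ and $\bar{\mathcal L}(\rho,\epsilon)=\rho\epsilon^2-\int f_\rho\,d\bar\nu_X$. Both $\nu_X$ and $\bar\nu_X$ are nonnegative measures of mass at most $\sigma^2$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:integrals}, for bounded continuous $f$,
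\begin{equation}\label{eq:close}
\E\,\Big|\int f\,d(\nu_X-\bar\nu_X)\Big|\to0,\qquad\text{and}\qquad
\bar{\mathcal L}(\rho(b),\epsilon)=\gamma\,\Phi_X(b,\epsilon).
\end{equation}

\paragraph{Part I: The threshold.}
The masses of $\nu_X$ and $\bar\nu_X$ are $\train_X(\bayes)$ and $\epsilon_X^2$. So $f=1$ in~\eqref{eq:close} proves (i). Part (ii) follows because $\cost_X(\epsilon)=0$ whenever $\bayes$ is feasible.

\paragraph{Part II: Convergence of the dual.}
Fix $\rho_0\in(0,1/\lambda_+)$ and a compact interval $J\subset(0,1/\rho_0)$ that contains $[\lambda_-,\lambda_+]$ in its interior. By Lemma~\ref{lem:rmt}, the spectrum of $K$ lies in $J$ with probability tending to one. We work on this event. The functions $f_\rho$, $\rho\le\rho_0$, are uniformly bounded on $J$, and so are their derivatives $f_\rho'=f_\rho^2$. They therefore form a totally bounded subset of $C(J)$. Applying~\eqref{eq:close} to finite nets gives
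\begin{equation}\label{eq:unif}
\sup_{\epsilon\ge0}\ \sup_{\rho\le\rho_0}|\mathcal L(\rho,\epsilon)-\bar{\mathcal L}(\rho,\epsilon)|\to0\quad\text{in probability.}
\end{equation}

\paragraph{Part III: Cost of not fitting.}
The function $f_\rho(s)$ increases with $\rho$. Restricting to $[0,\rho_0]$ therefore lowers $\sup_{0\le\rho<1/s_1}\mathcal L$ by at most $\epsilon^2(1/s_1-\rho_0)$, and lowers $\sup_{0\le\rho<1/\lambda_+}\bar{\mathcal L}$ by at most $\epsilon^2(1/\lambda_+-\rho_0)$. Both suprema lie in $[0,\epsilon^2/\min J]$. Now use Lemma~\ref{lem:dual}, \eqref{eq:unif}, $s_1\to\lambda_+$ and $d/n\to\gamma$, and then let $\rho_0\uparrow1/\lambda_+$. This proves the convergence in (iii), since $\Phi_X$ is continuous at $b=\sqrt\gamma$. Finally, $\int(1-\rho s)^{-1}d\bar\nu_X$ is continuous and nondecreasing in $\rho$, and equals $\epsilon_X^2$ at $\rho=0$. So $\bar{\mathcal L}(\rho,\epsilon)>0$ for some $\rho>0$ exactly when $\epsilon>\epsilon_X$.

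\paragraph{Part IV: Cost of overfitting.}
The suprema of $\mathcal L$ and $\bar{\mathcal L}$ over $\rho\le0$ lie in $[0,\sigma^2/\min J]$. Thus Lemma~\ref{lem:dual} and~\eqref{eq:unif} give the convergence in (iv). For $\epsilon=0$, the supremum is approached as $\rho\to-\infty$, that is, as $b\downarrow-1$. In this limit $\Phi_X(b,0)\to\E[\Psi_{-1}(V)\mid X]/(\gamma-1)$. \qed

\section{Discussion}

For random designs in the proportional regime, the trade-off between training and prediction error reduces to the law of the posterior variance. Structure in the prior or in the covariance affects the need to memorize only through the uncertainty it leaves about $\theta$. Computing that law for a given prior is a separate problem, which we have addressed only in the Gaussian and product examples above.

Our limits hold in probability, whereas those of~\cite{CDK} hold almost surely in their setting. We keep the noise law fixed as $n\to\infty$, and we do not treat $d/n\to\infty$ or whitened features with dependent coordinates, so kernel regression is not covered. It would also be interesting to allow nonsmooth noise, for which the gradient estimate~\eqref{eq:gradient} needs a substitute.

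\appendix

\section{Random matrices and scalar identities}\label{app:prelim}

In the appendices, $\alpha=1/\gamma$. We use the following classical results.

\begin{lemma}[Marchenko--Pastur and Bai--Yin laws \cite{BS,Silverstein}]\label{lem:rmt}
Under Assumption~\ref{a:design}, the following limits hold in probability. The spectral distribution of $K$ converges weakly to
\[
dH(s)=\frac{\gamma}{2\pi s}\sqrt{(\lambda_+-s)(s-\lambda_-)}\,\ind_{[\lambda_-,\lambda_+]}(s)\,ds,
\]
and $s_1\to\lambda_+$, $s_n\to\lambda_-$. If the spectral distribution of $\Sigma$ converges weakly to $T$, then for each $x>0$ the quantity $\frac1n\Tr(XX^\top/d+xI)^{-1}$ converges to a constant $\mathfrak m>0$ with
\begin{equation}\label{eq:silverstein}
\frac1{\mathfrak m}=x+\int\frac{t}{1+\alpha t\mathfrak m}\,dT(t).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{a:noise}, the functions $\psi,\psi',\psi''$ are bounded and integrable, and $\ell'(w_1)$ has all moments. For $t=w_1+\sqrt vg$ we have
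\[
\E[\sqrt vg\mid t]=\mu_v(t):=-v\,\psi_v'(t)/\psi_v(t),\qquad \Psi_0(v)=\E\big[\E[w_1\mid t]^2\big].
\]
The function $\beta$ is continuous, and $v/(\sigma^2+v)\le\beta(v)<1$. Uniformly for bounded $v$,
\begin{equation}\label{eq:fisher-tail}
v\int_{-\Lambda}^{\Lambda}\frac{(\psi_v')^2}{\psi_v}=\beta(v)+O(1/\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\sup|\ell''|$. Then $\psi(x+u)\ge\psi(x)\exp(u\ell'(x)-Lu^2/2)$. Integrating in $x$ gives $\E e^{u\ell'(w_1)}\le e^{Lu^2/2}$. Integrating in $u$ gives $\psi(x)\le\sqrt{L/(2\pi)}\,e^{-\ell'(x)^2/(2L)}$. The first claims follow, since $\psi'=\ell'\psi$ and $\psi''=(\ell''+\ell'^2)\psi$.

The formula for $\mu_v$ is Gaussian integration by parts. It shows that the minimum mean square error for estimating $\sqrt vg$ from $t$, or equivalently for estimating $w_1$, is $v(1-\beta(v))$. This gives the formula for $\Psi_0$. For $v>0$, this error is positive and at most the linear estimation error $v\sigma^2/(\sigma^2+v)$, which gives the bounds on $\beta$.

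Finally, $\psi_v'(t)/\psi_v(t)=\E[\ell'(w_1)\mid t]$. So the error in~\eqref{eq:fisher-tail} is at most $v\E[\ell'(w_1)^2\ind_{|t|>\Lambda}]$, which is $O(1/\Lambda)$ by the Cauchy--Schwarz and Chebyshev inequalities. The left side of~\eqref{eq:fisher-tail} is continuous in $v$, and hence so is $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integrals}]
Lemma~\ref{lem:noise} gives $0\le v(1-\beta)\le\sigma^2\beta$, so $0\le h_v\le\sigma^2$. Next,
\begin{equation}\label{eq:rho-diff}
\rho(b)-\rho(b')=\frac{(b-b')(1-\alpha bb')}{(1+b)(1+\alpha b)(1+b')(1+\alpha b')}.
\end{equation}
Together with $\rho(-1+)=-\infty$ and $\rho(\sqrt\gamma)=1/\lambda_+$, this proves the claim about the map $\rho$.

For $\rho<0$, write $\int(1-\rho s)^{-1}dH=1+b$, so that $b\in(-1,0)$. Equation~\eqref{eq:silverstein} with $T=\delta_1$, $x=-1/\rho$ and $\mathfrak m=-\rho(1+b)$ rearranges to $\rho=\rho(b)$. This proves the first integral formula for $b\in(-1,0)$, and it extends to $(-1,\sqrt\gamma)$ by analyticity.

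For the second formula, put $b'=-\beta$. Then~\eqref{eq:h} reads $h_v(s)=\sigma^2-\frac{v}{1+\alpha b'}\cdot\frac{s}{1-\rho(b')s}$. For $b\ne b'$, partial fractions give
\[
\int\frac{s\,dH(s)}{(1-\rho(b)s)(1-\rho(b')s)}=\frac{b-b'}{\rho(b)-\rho(b')}.
\]
Substituting~\eqref{eq:rho-diff} proves the formula. The case $b=b'$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $z$ be a row of $Z$ and let $x\in\R^d$. There is a constant $c$, depending only on $\E|z_1|^3$, such that
\[
|\E f(z^\top x)-\E f(\|x\|g)|\le c\|f'\|_\infty\|x\|_\infty,\qquad
\big\|\E[zf(z^\top x)]-x\,\E f'(\|x\|g)\big\|\le c\|f''\|_\infty\|x\|\|x\|_\infty
\]
for $f\in C^1$ and $f\in C^2$, respectively.
\end{lemma}

\begin{proof}
If independent centered variables $\xi_j$ have total variance one, their sum is within $c\sum_j\E|\xi_j|^3$ of $g$ in Wasserstein-$1$ distance~\cite[Chapter~4]{CGS}. Rescaling gives the first bound. Taylor expansion in $z_j$ gives $|\E[z_jf(z^\top x)]-x_j\E f'(z^\top x)|\le c\|f''\|_\infty x_j^2$. Now use $(\sum_jx_j^4)^{1/2}\le\|x\|\|x\|_\infty$ and apply the first bound to $f'$.
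\end{proof}

\section{Proof of Lemma~\ref{lem:spectrum}}\label{app:spectrum}

Let $m=\bayes$ and $C$ be the posterior mean and covariance, so that $V=\Tr\,C$. Until Section~\ref{sec:trunc} we assume that $\|\theta\|\le R$ almost surely, for a constant $R$. Constants $c$ depend only on $R$, an upper bound for $d/n$, and the laws of $z_{11}$ and $w_1$.

Let $\D$ consist of the first $n-1$ observations, and let $z=z_n$ be the last row of $Z$. Write $\av{\cdot}$ for the average over $\theta$, or over independent copies $\theta^1,\theta^2$, from the posterior given $\D$. Superscripts indicate the copy, and $\E_z$ averages over $z$ alone. Put
\[
m_0=\av\theta,\quad \delta=\theta-m_0,\quad C_0=\av{\delta\delta^\top},\quad V_0=\Tr\,C_0,\quad S=z^\top\delta,\quad t=y_n-z^\top m_0=S+w_n .
\]
The full data are equivalent to $(\D,z,t)$, and $\E t^2\le c$. Given $(\D,z)$, the variable $t$ has density $p(t)=\av{\psi(t-S)}$. For $F=F(\D,z,\theta)$, Bayes' rule gives
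\begin{equation}\label{eq:bayes}
\E[F\mid Z,y]=\av{F\,\psi(t-S)}/p(t).
\end{equation}

\subsection{Weak decoupling at every sample size}

\begin{lemma}\label{lem:decouple}
For all large $n$,
\[
\E\av{\|\delta\|_\infty^2}\le\frac{c\log n}{n},\qquad
\E\|C_0\|_F^2\le cn^{-1/2},\qquad
\E\av{(\|\delta\|^2-V_0)^2}\le cn^{-1/4}.
\]
With $n+1$ in place of $n$, the second bound also gives $\E\|C\|_F^2\le cn^{-1/2}$.
\end{lemma}

\begin{proof}
\textbf{Part I: Each coordinate is well estimated.}
Given $\theta$, the variables $z_{ij}y_i$, $i<n$, are i.i.d.\ with mean $\theta_j$ and variance at most $c$. We use the median of means. Form $k=\lceil8\log(nd)\rceil$ blocks of size $\lfloor(n-1)/k\rfloor$, and let $\tilde\theta_j$ be the median of the block means, clipped to $[-R,R]$. Each block mean is within $c\sqrt{k/n}$ of $\theta_j$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, $\|\tilde\theta-\theta\|_\infty\le c\sqrt{k/n}$ except with probability $de^{-k/8}\le1/n$. So $\E\|\tilde\theta-\theta\|_\infty^2\le c\log n/n$. Jensen's inequality gives the same bound for $\tilde\theta-m_0$, and the first claim follows.

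\medskip\noindent
\textbf{Part II: One label has little influence.}
Let $F(\theta)=(\theta,\|\theta\|^2)\in\R^{d+1}$ and $M(y)=\E[F(\theta)\mid Z,y]$. The posterior has density proportional to $\exp\sum_i[\ell(y_i-z_i^\top\theta)-\ell(y_i)]$ with respect to the prior. For fixed $Z$, the first two $y$-derivatives of this exponent are bounded, and hence so are those of $M$. Integrating by parts twice in $w_i$ gives
\[
\E\Big[\|F-M\|^2\frac{\psi''(w_i)}{\psi(w_i)}\,\Big|\,Z\Big]
=2\,\E\big[\|\partial_iM\|^2-(F-M)^\top\partial_i^2M\mid Z\big]
=2\,\E\big[\|\partial_iM\|^2\mid Z\big].
\]
The last step uses $\E[F-M\mid Z,y]=0$. (For Gaussian noise, this is a form of the identity for the derivative of the minimum mean square error; see~\cite{GWSV}.) The variables $\psi''(w_i)/\psi(w_i)$ are i.i.d.\ and centered with finite variance, so their sum has $L^2$ norm at most $c\sqrt n$. Also $\|F-M\|\le c$. Summing over $i$ and using exchangeability of the observations,
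\begin{equation}\label{eq:gradient}
\E\|\partial_nM\|^2\le cn^{-1/2}.
\end{equation}

\medskip\noindent
\textbf{Part III: From influence to decoupling.}
Differentiating~\eqref{eq:bayes} in $t$ gives
\[
p(t)^2\,\partial_nM=\av{(F^1-F^2)\,\psi'(t-S^1)\,\psi(t-S^2)}.
\]
Let $\Delta=\theta^1-\theta^2$ and $k_j(u)=\int x^j\psi'(x)\psi(x+u)\,dx$ for $j=0,1$. By Lemma~\ref{lem:noise}, the functions $k_0'$, $k_0''$ and $k_1'$ are bounded. Integrating the last display against $1$ and against $t$ gives
\begin{align*}
Y_0&:=\int p^2\,\partial_nM\,dt=\av{(F^1-F^2)\,k_0(z^\top\Delta)},\\
Y_1&:=\int t\,p^2\,\partial_nM\,dt=\av{(F^1-F^2)\big(S^1k_0(z^\top\Delta)+k_1(z^\top\Delta)\big)}.
\end{align*}
Since $p\le\|\psi\|_\infty$ and $p$ is the conditional density of $t$, the bound~\eqref{eq:gradient} implies
\[
\E\|Y_0\|^2\le cn^{-1/2},\qquad \E\|Y_1\|\le c\,\E\big[|t|\,\|\partial_nM\|\big]\le cn^{-1/4}.
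\]
The function $\kappa(v):=\E k_0'(\sqrt vg)=\int(\psi_{v/2}')^2$ is continuous and positive. So $\kappa\ge\kappa_0>0$ on $[0,4R^2]$.

The first $d$ coordinates of $Y_0$ form the vector $\av{\Delta k_0(z^\top\Delta)}$. The coordinates of $z$ are orthonormal in $L^2$, so Bessel's inequality and Lemma~\ref{lem:stein} give
\[
(\E_z\|Y_0\|^2)^{1/2}\ge\big\|\av{\Delta\,\E_z[k_0(z^\top\Delta)z^\top]}\big\|_F
\ge\big\|\av{\kappa(\|\Delta\|^2)\Delta\Delta^\top}\big\|_F-c\av{\|\delta\|_\infty}.
\]
Since $\av{\kappa(\|\Delta\|^2)\Delta\Delta^\top}\succeq2\kappa_0C_0\succeq0$, the second claim follows.

Next take the inner product of $Y_1$ with the bounded vector $(-2m_0,1)$. This replaces $F^1-F^2$ by $N=\|\delta^1\|^2-\|\delta^2\|^2$. Averaging over $z$ and using Lemma~\ref{lem:stein},
\[
\Big|\av{N\Big(\kappa(\|\Delta\|^2)\,\Delta^\top\delta^1+\E_gk_1(\|\Delta\|g)\Big)}\Big|\le c\,\E_z\|Y_1\|+c\av{\|\delta\|_\infty}.
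\]
We have $\Delta^\top\delta^1=(N+\|\Delta\|^2)/2$. Exchanging the two copies changes the sign of $N$ and fixes $\|\Delta\|$. So the left side equals $\frac12\av{N^2\kappa(\|\Delta\|^2)}$, which is at least $\kappa_0\av{(\|\delta\|^2-V_0)^2}$. This proves the third claim.
\end{proof}

\subsection{Adding one observation}

\begin{lemma}\label{lem:cavity}
Let $A=A(\D)$ be symmetric matrices of operator norm at most one. Then, in $L^1$,
\[
\Tr(AC)-\Tr(AC_0)\to0,\qquad
\E[z^\top ACz\mid\D]-(1-\beta(V_0))\Tr(AC_0)\to0 .
\]
\end{lemma}

\begin{proof}
We have $\av{((\delta^1)^\top\delta^2)^2}=\|C_0\|_F^2$. By Lemma~\ref{lem:decouple}, the Gram matrix of $\delta^1,\delta^2$ is therefore $V_0I_2+o_\Pp(1)$, and $\|\delta^1\|_\infty,\|\delta^2\|_\infty\to0$ in probability. Consequently,
\begin{equation}\label{eq:clt}
\E\av{\big|\E_z\chi(V_0,S^1,S^2)-\E_g\chi(V_0,\sqrt{V_0}g_1,\sqrt{V_0}g_2)\big|}\to0
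\end{equation}
for every continuous $\chi$ on $[0,R^2]\times\R^2$ of at most quadratic growth. Indeed, consider deterministic sequences of vectors with these properties, along which $V_0$ converges. The difference in~\eqref{eq:clt} tends to zero by Lyapunov's central limit theorem, with uniform integrability supplied by the fourth moments. A subsequence argument and bounded convergence then give~\eqref{eq:clt}.

For the first claim, let $F=F(\D,\theta)$ be a vector of uniformly bounded norm with $\av F=0$. For fixed $x\in\R$, \eqref{eq:clt} gives
\[
\E\big\|\av{F\psi(x-S)}\big\|^2=\E\big[\av{(F^1)^\top F^2}\psi_{V_0}(x)^2\big]+o(1)=o(1).
\]
By~\eqref{eq:bayes} and dominated convergence, for each $\Lambda$,
\[
\E\big[\|\E[F\mid Z,y]\|\,\ind_{|t|\le\Lambda}\big]=\int_{-\Lambda}^\Lambda\E\big\|\av{F\psi(x-S)}\big\|\,dx\to0 .
\]
Since $\Pp(|t|>\Lambda)\le c/\Lambda^2$, we get $\E\|\E[F\mid Z,y]\|\to0$. Apply this to $F=\delta$ and to $F=\delta^\top A\delta-\Tr(AC_0)$. The claim follows from
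$\Tr(AC)=\E[\delta^\top A\delta\mid Z,y]-(m-m_0)^\top A(m-m_0)$.

For the second claim, put $U=z^\top A\delta$ and $\widehat S=\E[S\mid Z,y]$. Both are bounded in $L^4$. Since $z^\top ACz$ is the posterior covariance of $U$ and $S$,
\begin{equation}\label{eq:cov}
\E[z^\top ACz\mid\D]=\Tr(AC_0)-\E[U\widehat S\mid\D].
\end{equation}
Fix $\Lambda$. By H\"older's inequality, $\E[|U\widehat S|\ind_{|t|>\Lambda}]\le c/\Lambda$. The function $s\mapsto(s-\mu_v(x))\psi(x-s)$ has mean zero under $\normal(0,v)$. Applying~\eqref{eq:clt} to the product of two copies of it, we get
\[
\E\big[|\widehat S-\mu_{V_0}(t)|\,\ind_{|t|\le\Lambda}\big]
=\int_{-\Lambda}^\Lambda\E\big|\av{(S-\mu_{V_0}(x))\psi(x-S)}\big|\,dx\to0 .
\]
The function $\mu$ is bounded on $[0,R^2]\times[-\Lambda,\Lambda]$, so the $L^4$ bound upgrades this convergence to $L^2$. We may thus replace $\widehat S$ in~\eqref{eq:cov} by $\mu_{V_0}(t)\ind_{|t|\le\Lambda}$, with $L^1$ error at most $c/\Lambda+o(1)$.

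Averaging this function over $w_n$ gives $\omega_{V_0}(S)$, where $\omega_v(s)=\int_{-\Lambda}^\Lambda\mu_v(x)\psi(x-s)\,dx$. The first two derivatives of $\omega_v$ are bounded uniformly in $v\le R^2$. By Lemmas~\ref{lem:stein} and~\ref{lem:decouple}, up to errors that vanish in $L^1$,
\[
\E[U\omega_{V_0}(S)\mid\D]=\av{\delta^\top A\delta\ \E_g\omega_{V_0}'(\|\delta\|g)}+o(1)=\Tr(AC_0)\,\E_g\omega_{V_0}'(\sqrt{V_0}g)+o(1).
\]
Finally, $\E\omega_v'(\sqrt vg)=-\int_{-\Lambda}^\Lambda\mu_v\psi_v'=\beta(v)+O(1/\Lambda)$ by~\eqref{eq:fisher-tail}. Let $n\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

\subsection{A resolvent equation for the posterior covariance}

Fix $b\in(-1,0)$ and $\rho=\rho(b)<0$. Let $G=(I-\frac\rho dZ^\top Z)^{-1}$, and let $G_0$ be the same matrix formed without the last row. Then $0\prec G\preceq G_0\preceq I$. Put $\Gamma=\Tr(GC)$ and $\Gamma_0=\Tr(G_0C_0)$. Since $\frac\rho dZ^\top ZG=G-I$,
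\begin{equation}\label{eq:Q}
Q:=\frac1n\Tr\big((I-\rho K)^{-1}ZCZ^\top\big)=\frac1n\sum_{i=1}^nz_i^\top GCz_i=\frac{d}{n\rho}(\Gamma-V).
\end{equation}
We show that the bounded random variable
\[
W=\frac d{n\rho}(\Gamma-V)-(1+b)(1-\beta(V))\Gamma
\]
tends to zero. Let $W_0$ be the same expression with $(\Gamma_0,V_0)$ in place of $(\Gamma,V)$; it is a function of $\D$.

The matrix $G_0-G$ has rank at most one and norm at most one, so $|\Tr((G_0-G)C)|\le\|C\|_F$. Lemmas~\ref{lem:decouple} and~\ref{lem:cavity} then show that $\Gamma-\Gamma_0$, $V-V_0$ and hence $W-W_0$ tend to zero in probability. Next, the Sherman--Morrison formula gives
\[
z^\top GCz=\frac{z^\top G_0Cz}{1-\rho\,z^\top G_0z/d}.
\]
Given $\D$, the variable $z^\top G_0z/d$ has variance at most $c/d$. Its conditional mean $\Tr(G_0)/d$ tends to $1-\alpha+\alpha(1+b)=1+\alpha b$ by Lemmas~\ref{lem:rmt} and~\ref{lem:integrals}. So the denominator, which is at least one, tends to $1/(1+b)$ in probability. The numerator is bounded in $L^2$, as a conditional covariance of two variables bounded in $L^4$.

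The variable $W$ is symmetric in the observations. Hence, by~\eqref{eq:Q},
\begin{align*}
\E W^2&=\E\big[W\big(z^\top GCz-(1+b)(1-\beta(V))\Gamma\big)\big]\\
&=(1+b)\,\E\big[W_0\big(z^\top G_0Cz-(1-\beta(V_0))\Gamma_0\big)\big]+o(1).
\end{align*}
This tends to zero, by conditioning on $\D$ and applying Lemma~\ref{lem:cavity} with $A=G_0$.

Write $\beta=\beta(V)$. We now have $Q=(1+b)(1-\beta)\Gamma+o_\Pp(1)$, and~\eqref{eq:Q} gives $\Gamma=V+\alpha\rho Q+o_\Pp(1)$. Since $1-\alpha\rho(1+b)(1-\beta)=(1+\alpha b\beta)/(1+\alpha b)\ge1$, we can solve for $Q$:
\[
Q=(1+b)\,V(1-\beta)\frac{1+\alpha b}{1+\alpha b\beta}+o_\Pp(1)=(1+b)\big(\sigma^2-\Psi_b(V)\big)+o_\Pp(1).
\]

Next, $\frac1nw^\top(I-\rho K)^{-1}w\to\sigma^2(1+b)$ in $L^1$. Indeed, the matrix is independent of $w$, has norm at most one, and has normalized trace tending to $1+b$. The off-diagonal terms contribute variance at most $2\sigma^4/n$, and truncating $w_i^2$ gives the law of large numbers for the diagonal terms. Conditioning preserves $L^1$ convergence, and $\E[ww^\top\mid Z,y]=rr^\top+ZCZ^\top$. Therefore
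\[
\frac1nr^\top(I-\rho K)^{-1}r=\sigma^2(1+b)-Q+o_\Pp(1)=\int\frac{h_V(s)\,dH(s)}{1-\rho s}+o_\Pp(1).
\]

The functions $(1-\rho s)^{-1}$, $\rho<0$, span a dense subspace of $C[0,\lambda_++1]$, because a signed measure that annihilates them has zero Stieltjes transform. Also $\Pp(s_1\le\lambda_++1)\to1$ and $\E\|r\|^2/n\le\sigma^2$. So, for bounded priors and every bounded continuous $f$,
\begin{equation}\label{eq:inprob}
\frac1nr^\top f(K)r-\int fh_V\,dH\to0\quad\text{in probability.}
\end{equation}

\subsection{Removing the bound on the prior}\label{sec:trunc}

Now assume only that $\E\|\theta\|^2\le B$. Take $R>\max\{\sqrt{2B},4\sigma\}$. Let $\Omega=\{\|\theta\|>R\}$ and $q=\Pp(\Omega\mid Z,y)$, so that $\E q=\Pp(\Omega)\le B/R^2$. Let $m',r',V'$ be computed from $(Z,y)$ using the prior conditioned on $\Omega^c$. Conditionally on $\Omega^c$, the limit~\eqref{eq:inprob} holds for $(r',V')$. We compare this pair with $(r,V)$.

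We have $r=(1-q)r'+\E[w\ind_\Omega\mid Z,y]$. On $\{q\le1/2\}$, the Cauchy--Schwarz inequality gives
\[
\|r-r'\|^2\le16\,q\,\E[\|w\|^2\mid Z,y].
\]
A mean minimizes the expected squared distance, and $\|m'\|\le R$. Hence
\[
(1-q)V'\le V\le V'+4\,\E[\|\theta\|^2\ind_\Omega\mid Z,y].
\]
In particular, $V'-V\le2qV$ on $\{q\le1/2\}$.

To control the last term of the display, let $\Omega'=\{\|y\|\le R\sqrt n/4\}$. Its complement has probability at most $16(B+\sigma^2)/R^2$. On $\Omega\cap\Omega'$, either $\|Z\theta\|\le\sqrt n\|\theta\|/2$ or $\|w\|\ge R\sqrt n/4$. Given any $\theta\ne0$, the first event has probability $O(1/n)$, uniformly in $\theta$, by Chebyshev's inequality and the fourth moment bound. The second has probability $o(1)$ by the law of large numbers. So $\E[\|\theta\|^2\ind_{\Omega\cap\Omega'}]\to0$. Since $\Omega'$ is determined by $y$ and $\E V\le B$, these bounds give, for each $\eta>0$,
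\[
\lim_{R\to\infty}\limsup_{n\to\infty}\Pp\big(|V-V'|+\|r-r'\|/\sqrt n>\eta\big)=0 .
\]
The variables $V$ and $\|r\|/\sqrt n$ are tight, and $v\mapsto\int fh_v\,dH$ is continuous. Thus~\eqref{eq:inprob} holds for $(r,V)$.

Finally, $\|r\|^2/n\le\E[\|w\|^2/n\mid Z,y]$, and the right side converges in $L^1$. The left side of~\eqref{eq:inprob} is therefore uniformly integrable, and it converges in $L^1$. \qed

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

\paragraph{Part I: Effective signal strength.}
Substituting $\beta=v/(\sigma^2+v)$ into~\eqref{eq:h} gives $h_v(s)=\sigma^4/(\tau s+\sigma^2)$. If $V\to v$, then~\eqref{eq:psi-gauss} shows that $\E[\Psi_b(V)\mid X]\to\Psi_b(v)$ in probability, uniformly in $b$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:integrals},
\[
\cost_X(\epsilon)\to\frac1\gamma\sup_{0\le\rho<1/\lambda_+}\Big(\rho\epsilon^2-\int\frac{\rho\,h_v(s)}{1-\rho s}\,dH(s)\Big).
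\]
The derivative in $\rho$ of the expression in parentheses is $\epsilon^2-\int h_v(s)(1-\rho s)^{-2}dH(s)$. This integral is strictly increasing in $\rho$ and equals $\epsilon_*^2$ at $\rho=0$. It diverges as $\rho\uparrow1/\lambda_+$, because the density of $H$ vanishes like a square root at $\lambda_+$. So the supremum is zero for $\epsilon<\epsilon_*$, and otherwise it is attained at the stated $\rho$. Substituting the equation for $\epsilon^2$ gives the limit.

\paragraph{Part II: No condition number.}
In the Gaussian model, $V$ is a function of $X$, and $r=\sigma^2(XX^\top/d+\sigma^2I)^{-1}y$. Thus
\[
\train_X(\bayes)=\frac{\sigma^4}n\Tr(XX^\top/d+\sigma^2I)^{-1}\to\sigma^4\mathfrak m,
\]
where $\mathfrak m$ solves~\eqref{eq:silverstein} with $x=\sigma^2$. By Theorem~\ref{thm:main}(i), $1/(\sigma^2+V)\to\mathfrak m$. So $V\to v=1/\mathfrak m-\sigma^2$, which solves~\eqref{eq:v}. The solution is unique, since~\eqref{eq:v} is equivalent to
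\[
1=\frac{\sigma^2}{\sigma^2+v}+\int\frac{t\,dT(t)}{\sigma^2+v+t/\gamma},
\]
whose right side is strictly decreasing in $v$.

The two errors of a linear estimator depend only on the first two moments of $\theta$ and $w$, so we may compute them in the Gaussian model. There the optimal estimators in Lemma~\ref{lem:dual} are linear in $y$. This proves the last claim. \qed

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

We first show that, for all $\epsilon,\epsilon_0,\exc\ge0$,
\begin{equation}\label{eq:equiv}
\exc\ge\sup_{-1<b\le\sqrt\gamma}\frac b{\gamma+b}\Big(\frac{\epsilon^2}{1+b}-\epsilon_0^2\Big)
\quad\Longleftrightarrow\quad
\Big|\epsilon-\sqrt{\epsilon_0^2+\exc}\Big|\le\sqrt{\gamma\exc}.
\end{equation}
Put $u=(\epsilon_0^2+\exc)^{1/2}$ and $x=1+b$. The left side says that
\[
\gamma\exc\ge(1-x)u^2+(1-1/x)\epsilon^2\qquad\text{for all }0<x\le1+\sqrt\gamma.
\]
If $\epsilon\le(1+\sqrt\gamma)u$, the supremum over these $x$ is $(\epsilon-u)^2$, and~\eqref{eq:equiv} follows. If $\epsilon>(1+\sqrt\gamma)u$, both sides of~\eqref{eq:equiv} fail: the value at $x=1+\sqrt\gamma$ and $(\epsilon-u)^2$ each exceed $\gamma u^2\ge\gamma\exc$.

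\paragraph{Part I: The inequality.}
The difference $(\gamma+b)/(\gamma+b\beta)-1$ has the sign of $b$, so $b\Psi_b\le b\Psi_0$. Hence
\[
\Phi_X(b,\epsilon)\ge\frac b{\gamma+b}\Big(\frac{\epsilon^2}{1+b}-\epsilon_X^2\Big).
\]
An estimator with training error $\epsilon^2$ is feasible for both costs. Fix $\eta'>0$. By Theorem~\ref{thm:main}(iii) and (iv), with probability tending to one, every estimator satisfies the left side of~\eqref{eq:equiv} with $\epsilon_0=\epsilon_X$ and with $\exc+\eta'(1+\epsilon^2)$ in place of $\exc$. The right side then gives the claim with error at most $(1+\sqrt\gamma)\sqrt{\eta'}(1+\epsilon)$. Take $\eta'$ small.

\paragraph{Part II: Optimality.}
Let $\theta=0$ with probability $\epsilon_0^2/\sigma^2$, and otherwise let $\theta\sim\normal(0,\tau I/d)$, for a large constant $\tau$. The statistic $\|y\|^2/n$ tends to $\sigma^2$ in the first case and to $\sigma^2+\tau$ in the second. So $q=\Pp(\theta\ne0\mid X,y)$ satisfies $q-\ind_{\theta\ne0}\to0$ in probability. Moreover,
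\[
q\,\tau(1-n/d)\le V\le\big(q\,\E[\|\theta\|^4\mid X,y]\big)^{1/2},
\]
where the lower bound comes from the null space of $X$. By~\eqref{eq:psi-gauss},
\[
\sup_{-1\le b\le\sqrt\gamma}\big|\E[\Psi_b(V)\mid X]-\epsilon_0^2\big|\le\frac{\sigma^4}{(1-\alpha)^2\tau}+o_\Pp(1).
\]
The factor $b/(\gamma+b)$ is bounded, and the supremum in~\eqref{eq:equiv} equals $\exc_0(\epsilon)$. For $\tau$ large, the claim follows from Theorem~\ref{thm:main} and the last statement of Lemma~\ref{lem:dual}. \qed

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

Write $w=\sigma\xi$ and $t=w+\sqrt vg$. By Lemma~\ref{lem:noise}, $\Psi_0(v)=\E[\E[w\mid t]^2]$ and $\Psi_0(v)\ge\sigma^4/(\sigma^2+v)$. All estimates below are uniform for $v$ in a compact subset of $(0,\infty)$.

\paragraph{Part I: Upper bounds.}
Suppose that $\E|\xi|^p<\infty$ for some $p\in(2,4]$, and let $\bar w=w\ind_{|w|\le1}$. Then
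\[
\E(w-\bar w)^2\le\sigma^p\,\E[|\xi|^p\ind_{|\xi|>1/\sigma}]=o(\sigma^p).
\]
Let $\phi_v$ be the $\normal(0,v)$ density. Jensen's inequality gives $\psi_v\ge e^{-\sigma^2/(2v)}\phi_v$. We also have the identity $\int\phi_v(t-u)\phi_v(t-u')/\phi_v(t)\,dt=e^{uu'/v}$. Expanding this exponential,
\[
\E\big[\E[\bar w\mid t]^2\big]=\int\frac{(\E[\bar w\,\phi_v(t-\bar w)])^2}{\psi_v(t)}\,dt
\le e^{\sigma^2/(2v)}\sum_{k\ge0}\frac{(\E\bar w^{k+1})^2}{k!\,v^k}.
\]
Here $|\E\bar w|=|\E(w-\bar w)|=O(\sigma^p)$ and $\E\bar w^2\le\sigma^2$. For $k\ge2$, we have $|\E\bar w^{k+1}|\le\E|w|^{\min(p,3)}=o(\sigma^2)$. So the right side is at most $(1+o(1))\sigma^4/v$. By the triangle inequality in $L^2$,
\[
\sqrt{\Psi_0(v)}\le(1+o(1))\,\sigma^2/\sqrt v+o(\sigma^{p/2}).
\]
Taking $p=4$ proves (i). Letting $p\uparrow a$ proves the upper bound in (ii).

\paragraph{Part II: Lower bound for heavy tails.}
Let $x=\log(1/\sigma)$ and $\varphi(t)=\mathrm{sign}(t)\ind_{|t|>x}$. The function $u\mapsto\E\varphi(u+\sqrt vg)$ is odd and nondecreasing. For small $\sigma$, it is at least $1/2$ when $u>2x$. Hence
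\[
\E[w\varphi(t)]\ge x\,\Pp(|w|>2x)=\sigma^{a+o(1)},\qquad
\E\varphi(t)^2\le\Pp(|w|>x/2)+\Pp(\sqrt v|g|>x/2)=\sigma^{a+o(1)}.
\]
By the Cauchy--Schwarz inequality, $\Psi_0(v)\ge(\E[w\varphi(t)])^2/\E\varphi(t)^2\ge\sigma^{a+o(1)}$. \qed

\end{document}
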